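# Limits of the recurrence method for a special class of continuous time linear programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The recurrence method of Wen, Lur and Wu solves a continuous time linear program with one constraint on successively halved grids. When the optimal solution is not unique, only subsequences of the approximate solutions were known to converge. We ask which optimal solutions the method finds, assuming continuous data and activities with distinct growth rates. If the objective coefficients are Lipschitz, or merely differentiable almost everywhere, the whole sequence converges in $L^1$ to an explicit optimal solution of least growth. If they have an Osgood modulus of continuity, a subsequence converges to that solution. For two or more activities and a positive right-hand side, the Lipschitz and Osgood thresholds are both sharp among concave moduli. For two activities, a positive right-hand side and a given compact nowhere dense set of ties, we characterize exactly the possible sets of weak* limit points. Examples show that convergence can fail for smooth data with equal growth rates, and for affine data with two constraints.

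**Keywords** Continuous time linear programming problems · Recurrence method · Selection of optimal solutions · Osgood condition

## 1 Introduction

Fix a horizon $T>0$ and a number $q\in\mathbb N$ of activities. We study the problem

$$
\begin{aligned}
(SP):\ \text{maximize}\quad&\sum_{j=1}^q\int_0^T f_j(t)x_j(t)\,dt\\
\text{subject to}\quad&\sum_{j=1}^q\beta_jx_j(t)\le g(t)+\sum_{j=1}^q\int_0^t\gamma_jx_j(\tau)\,d\tau,\quad t\in[0,T],\\
&x_j\in L^\infty[0,T],\quad x_j\ge0,
\end{aligned}
$$

where $f_j$ and $g\ge0$ are continuous, $\beta_j>0$ and $\gamma_j\ge0$. Activity $j$ occupies capacity and also builds it, and we call $\gamma_j/\beta_j$ its *growth rate*.

Problems of this type go back to Bellman [2]. Tyndall [11] and Levinson [8] developed their duality theory, and Buie and Abrham [5] solved them by discretization. Wen, Lur and Wu [16] showed that the discretization of $(SP)$ on $2^n$ equal subintervals is solved by a recurrence, which gives a feasible solution $\hat x^{(n)}$ and an error bound. They proved that a subsequence of $\{\hat x^{(n)}\}$ converges weak* to an optimal solution, and that the whole sequence does so when the primal and dual optima are unique [16, Theorems 4 and 5]. The approach was extended to fractional, matrix and quadratic problems [13–15]. To our knowledge, this literature does not identify the limit when there are several optimal solutions. In optimal control, strong error estimates are available for bang-bang solutions under structural hypotheses [12], while results without uniqueness are stated in terms of cluster points [3]. It is also classical that a vanishing perturbation can select one minimizer through a secondary objective [1,9]. Here the perturbation comes from sampling the data, and its effect can change from each grid to the next.

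In this paper we ask which optimal solutions the recurrence method finds. Suppose that the growth rates are distinct, and let $x^\flat$ be the optimal solution which always uses the best activity of lowest growth rate, staying idle whenever idling is among the best choices. The answer depends on the regularity of the $f_j$.

- For Lipschitz coefficients, and under a much weaker pointwise condition, $\hat x^{(n)}\to x^\flat$ in $L^1$ (Theorem 1).
- If the coefficients have a concave modulus of continuity $\omega$ with $\int_0^1dh/\omega(h)=\infty$, then a subsequence converges to $x^\flat$ (Theorem 2).
- For all continuous coefficients, the limit points obey a restriction which comes from halving the grid (Theorem 3). For $q=2$, $g>0$ and a given compact nowhere dense set of ties, there is no other restriction (Theorem 4).
- For $q\ge2$ and $g>0$, both thresholds are sharp (Theorem 5 and Corollary 2). With any non-Lipschitz concave modulus, every point of an infinite-dimensional optimal set can be a limit point. With any non-Osgood concave modulus, the method can converge to any prescribed point of such a set.

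We write $|U|$ for the measure of a set $U$, $1_U$ for its indicator and $\|\cdot\|_1$ for the $L^1$ norm. Functions equal almost everywhere are identified. This is harmless, since a solution which is feasible almost everywhere becomes feasible everywhere when it is set to zero on a null set. The *limit set* of a bounded sequence in $L^\infty$ is the set of weak* limits of its subsequences.

Section 2 recalls the method and describes the optimal set. Section 3 proves the convergence results, and Sect. 4 determines the limit sets. Section 5 contains three examples.

## 2 The recurrence method and the optimal set of $(SP)$

The following assumptions are in force in Sects. 2–4.

**Assumption**

(A1) The functions $f_1,\dots,f_q$ and $g$ are continuous, and $g\ge0$.

(A2) $\beta_j>0$ and $\gamma_j\ge0$ for $1\le j\le q$.

(A3) The rates $r_j:=\gamma_j/\beta_j$ are distinct. We label them so that $r_1<\dots<r_q$.

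Put $a_j:=f_j/\beta_j$. Idling is represented by the index $0$, with $a_0:=0$ and $r_0:=0$.

Let $h_n:=T/2^n$. The *cells of level $n$* are the intervals $[(l-1)h_n,lh_n]$, $1\le l\le2^n$. The right endpoint of a cell $I$ is denoted by $t_I$, and $I'>I$ means that $I'$ has the same level as $I$ and lies to its right. We disregard the countably many grid points when we speak of *the* cell $I_n(t)$ of level $n$ containing $t$.

In this notation, Algorithm 1 of [16] computes, from right to left,

$$
S(I)=h_n\sum_{I'>I}\bar w(I'),\qquad d_j(I)=\min_Ia_j+r_jS(I),\qquad \bar w(I)=\max_{0\le j\le q}d_j(I).\tag{1}
$$

It chooses an index $j(I)$ which attains the maximum. Ties are broken by a fixed order of priority in which $0$ comes first. We allow any such order, so the labelling in (A3) loses no generality. Put $j_n(t):=j(I_n(t))$. The approximate solution is then given, from left to right, by

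$$
\beta_j\hat x^{(n)}_j(t)=1_{\{j_n=j\}}(t)\Big[\min_Ig+K^{(n)}(t_I-h_n)\Big],\qquad I=I_n(t),\tag{2}
$$

where $K^{(n)}(t):=\sum_j\int_0^t\gamma_j\hat x^{(n)}_j$.

A *policy* is a measurable function $\pi=(\pi_0,\dots,\pi_q)\ge0$ with $\sum_j\pi_j=1$. Put $R_\pi:=\sum_jr_j\pi_j$, and define $K_\pi$ and $X(\pi)$ by

$$
K_\pi'=R_\pi(g+K_\pi),\quad K_\pi(0)=0,\qquad X_j(\pi):=\pi_j(g+K_\pi)/\beta_j\quad(1\le j\le q).
$$

Then $X(\pi)$ is feasible and $K_\pi(t)=\sum_j\int_0^t\gamma_jX_j(\pi)$. Every feasible $x$ arises in this way, with $\pi_j$ the fraction of the available capacity taken by activity $j$. If $g>0$, then $x$ determines $\pi$. Let $\pi^{(n)}_j:=1_{\{j_n=j\}}$.

**Lemma 1**

(i) *If $\pi^k\to\pi$ weak\*, in $L^1$, or almost everywhere, then $X(\pi^k)\to X(\pi)$ in the same sense.*

(ii) *$\|\hat x^{(n)}-X(\pi^{(n)})\|_\infty\to0$.*

*Proof* (i) In each case $R_{\pi^k}\to R_\pi$ weak*, so the primitives converge uniformly. The formula

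$$
K_\pi(t)=\int_0^tR_\pi(\tau)g(\tau)\exp\Big(\int_\tau^tR_\pi\Big)d\tau
$$

gives $K_{\pi^k}\to K_\pi$ pointwise. The convergence is uniform, because these functions have a common Lipschitz constant. This proves (i).

(ii) By (2), $0\le (K^{(n)})'\le r_q(g+K^{(n)})$. Hence the $K^{(n)}$ are uniformly bounded and uniformly Lipschitz. The bracket in (2) therefore equals $g+K^{(n)}+e_n$ with $\|e_n\|_\infty\to0$. The function $y=K^{(n)}-K_{\pi^{(n)}}$ satisfies $y'=R_{\pi^{(n)}}(y+e_n)$ and $y(0)=0$, and Gronwall's inequality gives (ii). □

To describe the optimal set, let $W\in C^1[0,T]$ be the solution of

$$
-W'(t)=w(t):=\max_{0\le j\le q}\{a_j(t)+r_jW(t)\},\qquad W(T)=0.\tag{3}
$$

It exists and is unique, since the right-hand side is Lipschitz in $W$. Note that $w\ge0$. Define

$$
s_j:=w-a_j-r_jW\ge0,\qquad A(t):=\{j:s_j(t)=0\},\qquad j^\flat(t):=\min A(t).
$$

Let $\pi^\flat_j:=1_{\{j^\flat=j\}}$ and $x^\flat:=X(\pi^\flat)$. In view of the next lemma, we call $x^\flat$ the *least-growth solution*.

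**Lemma 2** *$X(\pi)$ is optimal if and only if $(g+K_\pi)s_j\pi_j=0$ almost everywhere for $0\le j\le q$. In particular, $x^\flat$ is optimal. Moreover, $K_{\pi^\flat}\le K_\pi$ on $[0,T]$ whenever $X(\pi)$ is optimal.*

*Proof* We have

$$
(g+K_\pi)\sum_{j=0}^qs_j\pi_j=gw-\sum_{j=1}^qf_jX_j(\pi)-(WK_\pi)'.
$$

The last term has integral zero. The left-hand side is nonnegative and vanishes for $\pi=\pi^\flat$. This proves the criterion. For an optimal $X(\pi)$ the criterion gives $K_\pi'\ge r_{j^\flat}(g+K_\pi)$, so $K_\pi\ge K_{\pi^\flat}$ by Gronwall's inequality. □

We compare (1) with (3) by means of

$$
E(I):=W(t_I)-S(I)=\sum_{I'>I}\int_{I'}\big[w(\tau)-\bar w(I')\big]d\tau.\tag{4}
$$

The definitions give

$$
d_j(I)=\min_{\tau\in I}\big\{w(\tau)-s_j(\tau)-r_j[W(\tau)-W(t_I)+E(I)]\big\}.\tag{5}
$$

**Lemma 3**

(i) *$E(I)\ge0$, and $w(\tau)-\bar w(I)\ge r_{j(I)}[W(\tau)-W(t_I)]\ge0$ for $\tau\in I$.*

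(ii) *For each $t$ we have $j_n(t)\in A(t)$ for all large $n$. If $w(t)=0$, then $j_n(t)=0$ for all $n$.*

(iii) *If $I'$ is one of the two halves of $I$, then $S(I')\ge S(I)$.*

*Proof* (i) We argue by induction from the right. If the assertion holds for all $I'>I$, then $E(I)\ge0$ by (4). Now apply (5) with $j=j(I)$.

(ii) Let $\eta_n$ be the maximum of $\operatorname{osc}_Ia_j+r_q\operatorname{osc}_IW$ over all $j$ and all cells $I$ of level $n$. Then $\eta_n\to0$, and

$$
|d_j(I)-w(\tau)+s_j(\tau)|\le\eta_n+r_qE(I)\qquad(\tau\in I).
$$

The same bound holds for $w(\tau)-\bar w(I)$. Thus the left neighbour $I^-$ of $I$ satisfies $E(I^-)\le(1+r_qh_n)E(I)+h_n\eta_n$, and so $E(I)\le Te^{r_qT}\eta_n$ for all cells of level $n$. Hence $d_j(I_n(t))\to w(t)-s_j(t)$, which proves the first assertion. If $w(t)=0$, then $\bar w(I_n(t))=0$ by (i), and the index $0$ has priority.

(iii) We prove by induction from the right that both halves $I'$ of $I$ satisfy $S(I')\ge S(I)$ and $\bar w(I')\ge\bar w(I)$. Since $\bar w\ge0$, the second inequality for the cells to the right of $I$ gives the first inequality for $I$. As $\min_{I'}a_j\ge\min_Ia_j$, the second inequality for $I$ then follows from (1). □

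Define the *tie set* $Z$ and the *deviation* $p_n$ by

$$
Z:=\{t:w(t)>0\text{ and }A(t)\text{ has at least two elements}\},\qquad p_n:=1_{\{j_n\ne j^\flat\}}.
$$

Neither depends on $g$.

*Remark 1*

(1a) By Lemma 1, $\hat x^{(n)}\to x^\flat$ in $L^1$ along any subsequence on which $\|p_n\|_1\to0$.

(1b) By Lemma 3(ii), $p_n\to0$ almost everywhere outside $Z$. Hence $\hat x^{(n)}\to x^\flat$ almost everywhere if $|Z|=0$. This covers the case $q=1$. By Lemma 2, it also covers the case of a unique optimal solution with $g>0$.

From now on we assume that $q\ge2$.

## 3 Convergence to the least-growth solution

The recurrence underestimates the future value of capacity, and by (5) this penalizes high growth rates. We first show that the penalty is at least of order $h_n$ on most of the set where the method deviates from $j^\flat$. A deviation therefore requires an oscillation of the data of that order within a single cell.

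For $1\le i<j\le q$, put

$$
\varphi_{ij}:=s_i-s_j=a_j-a_i+(r_j-r_i)W.
$$

For $c>0$, let $B_n(c)$ be the set of $t$ such that, for some such pair,

$$
\varphi_{ij}(t)=0\quad\text{and}\quad\max_{I_n(t)}\varphi_{ij}\ge ch_n.
$$

**Lemma 4** *For every $\delta>0$ there is $c>0$ such that*

$$
\limsup_{n\to\infty}\big|\{p_n=1\}\setminus B_n(c)\big|\le\delta.
$$

*Proof* Let $\mu:=\min_{1\le k<q}(r_{k+1}-r_k)>0$. Choose $m>0$ with $|\{0<w<2m\}|\le\delta/2$, and put

$$
M_n:=\{t:p_n(t)=1,\ j_n(t)\in A(t),\ w(t)\ge2m\}.
$$

By Lemma 3(ii), $\limsup_n|\{p_n=1\}\setminus M_n|\le\delta/2$.

If $t\in M_n$, then $1\le j^\flat(t)<j_n(t)$, so $r_{j_n(t)}\ge\mu$. For large $n$ we have $w\ge m$ on every cell $I$ of level $n$ which meets $M_n$. For these cells, Lemma 3(i) gives

$$
\int_I[w(\tau)-\bar w(I)]\,d\tau\ge\mu m\int_I(t_I-\tau)\,d\tau=\tfrac12\mu mh_n^2.\tag{6}
$$

Let $M_n'$ consist of those $t\in M_n$ for which the part of $M_n$ to the right of $I_n(t)$ has measure at least $\delta/2$. Then $|M_n\setminus M_n'|\le\delta/2+h_n$.

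Take $t\in M'_n$, and put $I=I_n(t)$, $i=j^\flat(t)$ and $j=j_n(t)$. At least $\delta/(2h_n)$ cells to the right of $I$ satisfy (6), and the other terms of (4) are nonnegative. Hence $E(I)\ge\mu m\delta h_n/4$. By (5) and the inequality $\min F-\min G\ge\min(F-G)$,

$$
0\ge d_i(I)-d_j(I)\ge\mu E(I)-\max_I\varphi_{ij}.
$$

Since $i,j\in A(t)$, we also have $\varphi_{ij}(t)=0$. Thus $M'_n\subseteq B_n(c)$ with $c=\mu^2m\delta/4$. □

**Theorem 1** *Suppose that* (A1)–(A3) *hold and that, for each $j$ and almost every $t$,*

$$
f_j(t+h)+f_j(t-h)-2f_j(t)=O(h)\quad\text{as }h\downarrow0,\tag{7}
$$

*where the constant may depend on $t$. Then $\hat x^{(n)}\to x^\flat$ in $L^1$.*

*Proof* We use a density argument of a kind familiar from differentiation theory (cf. [10, Chap. VIII]). Fix $\varphi=\varphi_{ij}$. It satisfies (7), because $W\in C^1$. Let $Y_k$ be the set of $t\in[1/k,T-1/k]$ such that

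$$
\varphi(t)=0\quad\text{and}\quad|\varphi(t+h)+\varphi(t-h)|\le kh\ \text{ for }0<h\le1/k.
$$

These sets are closed, and almost every zero of $\varphi$ is a density point of one of them.

Let $t$ be a density point of $Y_k$, and let $0<\varepsilon<1$. Take $\tau\neq t$ and put $\ell=|\tau-t|$. The set of $y\in(0,\varepsilon\ell)$ for which $\tau+y\notin Y_k$ or $\tau+2y\notin Y_k$ has measure at most

$$
\tfrac32\big|[t-3\ell,t+3\ell]\setminus Y_k\big|=o(\ell).
$$

So for small $\ell$ there is $y\in(0,\varepsilon\ell)$ with both points in $Y_k$. The defining inequality at $\tau+y$ gives

$$
|\varphi(\tau)|=|\varphi(\tau)+\varphi(\tau+2y)|\le ky\le k\varepsilon\ell.
$$

Hence $\varphi(\tau)=o(|\tau-t|)$.

It follows that, for each $c>0$, almost every $t$ belongs to only finitely many of the sets $B_n(c)$. Thus $|B_n(c)|\to0$. Lemma 4 gives $\|p_n\|_1\to0$, and Remark (1a) applies. □

Condition (7) holds wherever $f_j$ is differentiable. Theorem 1 therefore covers Lipschitz coefficients and continuous coefficients of bounded variation. It also covers the Zygmund class, which contains nowhere differentiable functions.

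We turn to rougher data. A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$ onto itself. We write $f\in C^\omega$ if $|f(t)-f(\tau)|\le M\omega(|t-\tau|)$ on $[0,T]$ for some constant $M$. By concavity, $C^\omega$ contains all Lipschitz functions, and $\omega(h)/h$ either stays bounded or tends to infinity as $h\downarrow0$. We call $\omega$ an *Osgood modulus* if

$$
\int_0^1\frac{dh}{\omega(h)}=\infty.
$$

For instance, a modulus equal to $h\log(1/h)$ near $0$ is Osgood, while $h\log^2(1/h)$ and $h^\alpha$, $0<\alpha<1$, are not.

Let $b>0$ and $\ell_n=\omega^{-1}(bh_n)$. Since $\omega^{-1}$ is convex, $\ell_{n+1}\le\ell_n/2$. The integral of $1/\omega$ over $[\ell_{n+1},\ell_n]$ therefore lies between $\ell_n/(2bh_n)$ and $2\ell_n/(bh_n)$. Hence

$$
\omega\text{ is Osgood}\iff\sum_n\frac{\omega^{-1}(bh_n)}{h_n}=\infty.\tag{8}
$$

**Theorem 2** *Suppose that* (A1)–(A3) *hold and that $f_1,\dots,f_q\in C^\omega$ for an Osgood modulus $\omega$. Then $\liminf_n\|\hat x^{(n)}-x^\flat\|_1=0$.*

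*Proof* All the $\varphi_{ij}$ belong to $C^\omega$, say with constant $M>0$. Fix $c>0$ and put $\ell_n=\omega^{-1}(ch_n/(2M))$.

Suppose that a cell of level $n$ contains a zero of $\varphi_{ij}$ and a point where $\varphi_{ij}\ge ch_n$. Then it contains an open interval on which $ch_n/2<\varphi_{ij}<ch_n$, and at whose ends $\varphi_{ij}$ takes the values $ch_n/2$ and $ch_n$. This interval has length at least $\ell_n$.

The sets $\{ch_n/2<\varphi_{ij}<ch_n\}$ are disjoint for different $n$. So if there are $N_n$ such cells of level $n$, then $\sum_nN_n\ell_n\le T$. Summing over the pairs, we obtain

$$
\sum_n|B_n(c)|\,\frac{\ell_n}{h_n}\le q^2T.
$$

By (8), $\liminf_n|B_n(c)|=0$ for every $c>0$. Lemma 4 now gives $\liminf_n\|p_n\|_1=0$, and Remark (1a) applies. □

## 4 Limit sets of approximate solutions

For a measurable set $U\subseteq[0,T]$, let

$$
\mathcal P(U):=\{p\in L^\infty[0,T]:0\le p\le1_U\}.
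$$

This set is weak* compact, and its weak* topology is given by the norm $\|p\|_*:=\max_t|\int_0^tp|$. Let $\Omega$ be the limit set of $\{p_n\}$. By Remark (1b), it is a nonempty compact subset of $\mathcal P(Z)$.

*Remark 2* Suppose that $A(t)=\{1,2\}$ on $Z$, as is always the case when $q=2$. For $p\in\mathcal P(Z)$, let $x[p]:=X(\pi)$, where $\pi_1=1-p$ and $\pi_2=p$ on $Z$, and $\pi=\pi^\flat$ outside $Z$. By Lemmas 1 and 3(ii), the limit set of $\{\hat x^{(n)}\}$ is $\{x[p]:p\in\Omega\}$. If $g>0$, Lemmas 1 and 2 show that $p\mapsto x[p]$ is a weak* homeomorphism of $\mathcal P(Z)$ onto the optimal set. Determining the limit set of $\{\hat x^{(n)}\}$ is then the same as determining $\Omega$.

The next lemma says that one refinement can remove, asymptotically, at most half of the deviation.

**Lemma 5** *If $p_{n_k}\to p$ and $p_{n_k+1}\to p'$ weak\*, then $p'\ge p/2$.*

*Proof* Let $1\le i<j=j(I)$, and let $I'$ be a half of $I$ which contains a minimizer of $a_i$ on $I$. By (1) and Lemma 3(iii),

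$$
d_j(I')-d_i(I')\ge d_j(I)-d_i(I)\ge0.
$$

If both differences vanish, then $j$ has priority over $i$. In every case $j(I')\ne i$.

Now let $U\subseteq\{j^\flat=i\}$ be measurable, and let $u_n$ be obtained by averaging $1_U$ over the cells of level $n$. The preceding observation gives

$$
\int_0^Tu_n1_{\{j_{n+1}\ne i\}}\ge\frac12\int_0^Tu_n1_{\{j_n>i\}}.
$$

We have $u_n\to1_U$ in $L^1$, and $|U\cap\{j_n<i\}|\to0$ by Lemma 3(ii). Hence $\int_Up_{n+1}\ge\frac12\int_Up_n-o(1)$. This proves that $p'\ge p/2$ on $\{j^\flat=i\}$. On $\{j^\flat=0\}$ we have $p=0$. □

**Definition** A nonempty compact set $\mathcal C\subseteq\mathcal P([0,T])$ is *linked* if, whenever it is the disjoint union of nonempty closed sets $\mathcal C_1$ and $\mathcal C_2$, there are $p\in\mathcal C_1$ and $p'\in\mathcal C_2$ with $p'\ge p/2$.

This adapts the indecomposability condition which characterizes limit sets in topological dynamics [4,6]. Every nonempty connected compact set is linked. A set $\{p,p'\}$ is linked exactly when $p/2\le p'\le2p$.

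**Theorem 3** *Suppose that* (A1)–(A3) *hold. Then $\Omega$ is a linked subset of $\mathcal P(Z)$. If $q=2$, its elements vanish on the interior of $Z$.*

*Proof* Let $\Omega=\mathcal C_1\cup\mathcal C_2$ as in the definition, and choose open neighbourhoods $O_1,O_2$ of these sets with disjoint closures. The sequence $\{p_n\}$ eventually stays in $O_1\cup O_2$ and visits each part infinitely often. So $p_n\in O_1$ and $p_{n+1}\in O_2$ for infinitely many $n$. Pass to a subsequence on which both terms converge, and apply Lemma 5.

If $q=2$, then $\varphi_{12}=0$ on $Z$, so $|B_n(c)\cap\operatorname{int}Z|\to0$ for every $c>0$. The last assertion follows from Lemma 4. □

**Corollary 1** *Under the hypotheses of Theorem 2, let $g>0$. Then either $\hat x^{(n)}\to x^\flat$ in $L^1$, or $\{\hat x^{(n)}\}$ has infinitely many weak\* limit points.*

*Proof* The proof of Theorem 2 shows that $0\in\Omega$. If $\Omega=\{0\}$, then $\|p_n\|_1=\int_0^T p_n\to0$. Otherwise $0$ is not isolated in $\Omega$, since the choice $\mathcal C_2=\{0\}$ would contradict Theorem 3. Thus $\Omega$ is infinite. As $p_n=1-\sum_j\pi^\flat_j\pi^{(n)}_j$, the sequence $\{\pi^{(n)}\}$ has infinitely many limit points. The conclusion follows from Lemma 1, because $X$ is injective. □

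We now prove a converse of Theorem 3. Call a sequence of functions $\rho_n:[0,T]\to[0,1]$, $n\ge0$, *admissible* if $\rho_0=0$, $\rho_{n+1}\ge\rho_n/2$, and $\rho_n$ is constant on the interior of each cell of level $\lfloor n/2\rfloor$.

**Lemma 6** *Let $\mathcal C$ be linked and let $\mathcal N\subseteq\mathbb N$. Suppose that either*

(a) *$\mathcal N$ contains all large integers, or*

(b) *$0\in\mathcal C$ and $\mathcal N$ contains arbitrarily long runs of consecutive integers.*

*Then there is an admissible sequence with limit set $\mathcal C$ such that $\rho_n=\rho_{n-1}/2$ for all $n\ge1$ outside $\mathcal N$.*

*Proof* A *profile of level $m$* is a function with values in $(0,1]$ which is constant on the interior of each cell of level $m$. A *path* is a finite sequence of profiles, each at least half its predecessor. Profiles are bounded away from zero, so any two are joined by a path which takes small equal steps along the segment between them.

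Let $\bar p$ be obtained by averaging $p$ over the cells of level $m$, and put

$$
Q_mp:=2^{-m}+(1-2^{-m})\bar p.
$$

This is a profile of level $m$ with $\|Q_mp-p\|_*\le2h_m$. Moreover, $p'\ge p/2$ implies $Q_mp'\ge Q_mp/2$.

We claim that, for $p,p'\in\mathcal C$, there is a path of profiles of level $m$ from $Q_mp$ to $Q_mp'$ which stays within $3h_m$ of $\mathcal C$. Fix $p$, and let $\mathcal C_1\ni p$ be the set of $p'$ for which this is true. Let $p'\in\mathcal C_1$ and $p''\in\mathcal C$. If $\|p''-p'\|_*<h_m$, then the segment from $Q_mp'$ to $Q_mp''$ lies within $3h_m$ of $p'$, so $p''\in\mathcal C_1$. Hence $\mathcal C_1$ is open and closed in $\mathcal C$. If $p''\ge p'/2$, one further step shows that $p''\in\mathcal C_1$. Since $\mathcal C$ is linked, $\mathcal C_1=\mathcal C$, as claimed.

Fix $p^*\in\mathcal C$, with $p^*=0$ in case (b). For $m\ge1$, use the claim to go from $Q_mp^*$ through $Q_mp$ for every $p$ in a finite $h_m$-net of $\mathcal C$, and back to $Q_mp^*$. Then follow the segment to $Q_{m+1}p^*$. The resulting path $\Gamma_m$ consists of profiles of level $m+1$. It stays within $3h_m$ of $\mathcal C$ and passes within $3h_m$ of each point of $\mathcal C$.

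Place $\Gamma_1,\Gamma_2,\dots$, in this order, on disjoint runs of indices in $\mathcal N$, with $\Gamma_m$ starting at an index at least $2m+2$. Before $\Gamma_1$, put $\rho_n=0$. In case (a), start $\Gamma_1$ after all integers outside $\mathcal N$, and put $\rho_n=\rho_{n-1}$ between the paths. In case (b), put $\rho_n=\rho_{n-1}/2$ between the paths. These inserted terms are constants smaller than $Q_{m+1}0=2^{-m-1}$, so $\Gamma_{m+1}$ may follow them, and they tend to $0\in\mathcal C$. In both cases the sequence has the required properties. □

**Theorem 4** *Suppose that* (A2) *and* (A3) *hold and $q\ge2$. Let $Z\subseteq[0,T]$ be nonempty, compact and nowhere dense, and let $\mathcal C\subseteq\mathcal P(Z)$. There are continuous $f_1,\dots,f_q$ with tie set $Z$ and $\Omega=\mathcal C$ if and only if $\mathcal C$ is linked. In that case they can be chosen so that $A(t)=\{1,2\}$ on $Z$ and $A(t)=\{2\}$ elsewhere.*

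*Proof* Necessity is Theorem 3. For sufficiency, take an admissible sequence $\{\rho_n\}$ with limit set $\mathcal C$. We shall mark a proportion $\rho_n$ of the cells of level $n$, and then construct data for which the marks determine the choices of the method on $Z$.

*Step 1. Marking the cells.* Call a cell *free* if its interior misses $Z$. Every cell $I$ contains a free cell. Let $J(I)$ be the leftmost of the largest free cells contained in $I$. If $I$ is not free, its *first half* is the half $I'$ which contains $J(I)$, and then $J(I')=J(I)$. If $I$ is free, its first half is its left half.

Put $\xi([0,T])=0$. Give the first half of $I$ the label $\xi(I)/2$, and the other half the label $(1+\xi(I))/2$. This is van der Corput's digit reversal (see [7]), with the halves ordered according to $Z$. The labels lie in $[0,1)$, and the subcells $k$ levels below $I$ have the labels

$$
(\xi(I)+i)/2^k,\qquad0\le i<2^k.\tag{9}
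$$

A cell $I$ of level $n$ is *marked* if $\xi(I)$ is smaller than the value of $\rho_n$ on $I$. Let $\chi_n$ be the indicator of the union of the marked cells of level $n$. Applying (9) to the cells of level $\lfloor n/2\rfloor$ gives

$$
\|\chi_n-\rho_n\|_*\le2h_{\lfloor n/2\rfloor}\to0.\tag{10}
$$

Since $\rho_{n+1}\ge\rho_n/2$, the first half of a marked cell is marked. Call a marked cell *new* if it is not the first half of a marked cell. We note that

$$
\text{if }\rho_n=\rho_{n-1}/2,\text{ then no cell of level }n\text{ is new.}\tag{11}
$$

Indeed, a marked cell $I$ of level $n$ then has $\xi(I)<\rho_{n-1}/2\le1/2$. So it is the first half of a cell with label $2\xi(I)<\rho_{n-1}$.

*Step 2. The data.* Put $\nu:=r_2-r_1$, $\Lambda:=5r_2$ and

$$
w(t):=e^{\Lambda(T-t)},\qquad W:=(w-1)/\Lambda,\qquad b_j:=w-r_jW\quad(j=1,2).
$$

The functions $b_1,b_2$ are decreasing, because $b_j'=(r_j-\Lambda)w$. For each cell, let

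$$
H(I):=\tfrac34\nu|I|\max_I(w-1).
$$

Then $H(I')\le H(I)/2$ whenever $I'\subsetneq I$.

For each new cell $I$ which is not free, let $\Theta_I$ be the tent function of height $1$ with base $J(I)$ and peak at its midpoint. Put

$$
v_I(t):=\Theta_I(t)\,[b_1(t)-b_1(t_I)+H(I)].
$$

There is a constant $\kappa$, depending only on $T,r_1,r_2$, such that

$$
0\le v_I\le\kappa|I|,\qquad|v_I(t)-v_I(\tau)|\le\kappa\frac{|I|}{|J(I)|}|t-\tau|.\tag{12}
$$

Define

$$
v(t):=\max\Big\{\operatorname{dist}(t,Z)^2,\ \sup_Iv_I(t)\Big\},
$$

where an empty supremum is zero. By (12), $v$ is a uniform limit of continuous functions. Its zero set is exactly $Z$. Let $f_j=\beta_ja_j$, where

$$
a_1:=b_1-v,\qquad a_2:=b_2,\qquad a_j:=-1-r_jW(0)\quad(j\ge3).
$$

Then $W$ solves (3), with $s_1=v$, $s_2=0$, and $s_j>0$ for all other $j$. So the tie set and the sets $A(t)$ are as required. Since $b_2$ is decreasing, (1) gives

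$$
d_2(I)=w(t_I)-r_2E(I),\qquad d_2(I)-d_1(I)=\Delta(I)-\nu E(I),\tag{13}
$$

where

$$
\Delta(I):=\max_{t\in I}\{v(t)-b_1(t)+b_1(t_I)\}.
$$

*Step 3. Estimating $\Delta(I)$.* Let $I$ be a cell which is not free. We distinguish two cases.

Case 1. $I$ is marked. The cell $[0,T]$ is unmarked, so $I$ is obtained from a new cell $I'\supseteq I$ by taking first halves zero or more times. None of these cells is free, and hence $J(I')=J(I)$. Evaluating $v_{I'}$ at the midpoint of $J(I)$, we obtain

$$
\Delta(I)\ge H(I')+b_1(t_I)-b_1(t_{I'})\ge H(I).\tag{14}
$$

Case 2. $I$ is unmarked. Suppose that $v_{I'}(t)>0$ for some $t\in I$. Then $I$ meets the interior of $J(I')$, so these two cells are nested. Since $I$ is not free, $J(I')\subsetneq I$. Thus $I$ and $I'$ are also nested. If $I\subseteq I'$, then $I$ is obtained from $I'$ by taking first halves, and would be marked. Hence $I'\subsetneq I$, and

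$$
v_{I'}(t)-b_1(t)+b_1(t_I)\le H(I')-b_1(t_{I'})+b_1(t_I)\le H(I)/2.
$$

On $I$ we also have $\operatorname{dist}(t,Z)\le|I|$ and $b_1(t)\ge b_1(t_I)$. Therefore

$$
\Delta(I)\le\max\{H(I)/2,\ |I|^2\}.\tag{15}
$$

*Step 4. Estimating $E(I)$.* For a cell $I$ of level $n$, put $u(I):=w(t_I-h_n)-w(t_I)$. Then $u(I)\ge\Lambda h_nw(t_I)$, and

$$
\int_I[w(\tau)-w(t_I)]\,d\tau=\sigma_nu(I),\qquad\sigma_n:=\frac1\Lambda-\frac{h_n}{e^{\Lambda h_n}-1}\sim\frac{h_n}2.
$$

By Lemma 3(i) and (13), $w(t_I)-r_2E(I)\le\bar w(I)\le w(t_I)$. So the left neighbour $I^-$ satisfies

$$
\sigma_nu(I)\le E(I^-)-E(I)\le\sigma_nu(I)+h_nr_2E(I).
$$

It follows by induction from the right that

$$
\sigma_n[w(t_I)-1]\le E(I)\le\tfrac54\sigma_n[w(t_I)-1].\tag{16}
$$

Indeed, all three terms vanish on the last cell. If (16) holds for $I$, then

$$
h_nr_2E(I)\le\tfrac14\sigma_n\Lambda h_nw(t_I)\le\tfrac14\sigma_nu(I),
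$$

which gives (16) for $I^-$.

*Step 5. The limit set.* Let $t\in Z$ be a point which is not a grid point. Then $w(t)>1$, and no cell $I=I_n(t)$ is free. By (16), as $n\to\infty$,

$$
\frac23-o(1)\le\frac{\nu E(I)}{H(I)}\le\frac56+o(1),\qquad\frac{|I|^2}{H(I)}\to0.
$$

For large $n$, (13)–(15) therefore give $d_2(I)>d_1(I)$ if $I$ is marked, and $d_2(I)<d_1(I)$ if it is not. By Lemma 3(ii) and Remark (1b), $p_n-1_Z\chi_n\to0$ almost everywhere. By (10), $p_n-1_Z\rho_n\to0$ weak*. Hence $\Omega=\{1_Zp:p\in\mathcal C\}=\mathcal C$. □

With a suitable tie set, the same construction stays within any prescribed non-Lipschitz modulus.

**Theorem 5** *Suppose that* (A2) *and* (A3) *hold and $q\ge2$. Let $\omega$ be a modulus with $\omega(h)/h\to\infty$ as $h\downarrow0$, and let $0<\varepsilon<T$. There is a compact nowhere dense set $Z$ with $|Z|>T-\varepsilon$ such that the sets $\Omega$ produced by coefficients $f_1,\dots,f_q\in C^\omega$ with tie set $Z$ are exactly*

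(i) *the linked subsets of $\mathcal P(Z)$ which contain $0$, if $\omega$ is Osgood;*

(ii) *all linked subsets of $\mathcal P(Z)$, if $\omega$ is not Osgood.*

*Each of these sets is obtained with $A(t)=\{1,2\}$ on $Z$ and $A(t)=\{2\}$ elsewhere.*

*Proof* Necessity follows from Theorem 3 and the proof of Theorem 2.

Put $\ell_n:=\omega^{-1}(h_n)$, so that $\ell_n/h_n\to0$. Choose $\mathcal N\subseteq\mathbb N$ with

$$
\sum_{n\in\mathcal N}\frac{\ell_n}{h_n}<\frac{\varepsilon}{2T}.
$$

In case (i), we can let $\mathcal N$ contain arbitrarily long runs, because the terms tend to zero. In case (ii), (8) allows $\mathcal N$ to contain all large integers.

For each $n\in\mathcal N$, remove from every cell of level $n$ the interior of one subcell with length in $[\ell_n,2\ell_n)$. The remaining set $Z$ is compact and nowhere dense, and $|Z|>T-\varepsilon$.

Given a set $\mathcal C$ of the stated kind, apply Lemma 6 with this $\mathcal N$, and then the construction of Theorem 4. By (11), every new cell $I$ has a level $n\in\mathcal N$, and so $|J(I)|\ge\ell_n$. By (12) and the concavity of $\omega$,

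$$
|v_I(t)-v_I(\tau)|\le\kappa\,\omega(\ell_n)\min\Big\{1,\frac{|t-\tau|}{\ell_n}\Big\}\le\kappa\,\omega(|t-\tau|).
$$

This bound passes to the supremum over $I$. All the other functions in the construction are Lipschitz, so every $f_j$ belongs to $C^\omega$. □

**Corollary 2** *Suppose that* (A2) *and* (A3) *hold, $q\ge2$, and $g$ is continuous and positive. Let $\omega$ be a modulus.*

(i) *The sequence $\{\hat x^{(n)}\}$ converges weak\* for all $f_1,\dots,f_q\in C^\omega$ if and only if $\omega(h)=O(h)$ as $h\downarrow0$.*

(ii) *The solution $x^\flat$ is a weak\* limit point of $\{\hat x^{(n)}\}$ for all $f_1,\dots,f_q\in C^\omega$ if and only if $\omega$ is Osgood.*

*Proof* Sufficiency is given by Theorems 1 and 2. For necessity, use Theorem 5 and Remark 2. In (i), take $\Omega=\mathcal P(Z)$, which is connected and contains $0$. Every point of the infinite-dimensional optimal set is then a limit point. In (ii), a non-Osgood modulus satisfies $\omega(h)/h\to\infty$, and we may take $\Omega=\{p\}$ for any $p\in\mathcal P(Z)$. The method then converges weak* to $x[p]$, which differs from $x^\flat$ if $p\ne0$. □

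## 5 Examples

The first example illustrates Theorem 1. The other two show that it extends neither to equal growth rates nor to two constraints. In all three, $T=1$ and the variables are nonnegative.

*Example 1*

$$
\text{maximize}\int_0^1[x_1(t)+tx_2(t)]\,dt\quad\text{subject to}\quad x_1(t)+x_2(t)-\int_0^tx_2(\tau)\,d\tau\le1.
$$

Here $w=1$, $W=1-t$ and $Z=[0,1]$, so every solution which uses the full capacity is optimal. The recurrence gives $d_1(I)=1$ and $d_2(I)=1-h_n$ on every cell. Hence $\hat x^{(n)}=(1,0)=x^\flat$.

*Example 2* Let $q=2$, $\beta_1=\beta_2=1$, $\gamma_1=\gamma_2=0$ and $g=1$. For $k\ge1$, choose one subcell of level $k^2+2k$ in each cell of level $k^2$. Their union $U_k$ has measure $4^{-k}$. Let $\psi_k:[0,1]\to[0,1]$ be smooth, vanish outside the interiors of these subcells, and attain the value $1$ in each of them. Choose $\epsilon_k>0$ decreasing so fast that $\sum_k\epsilon_k\|\psi_k\|_{C^k}<1$ and $\epsilon_k>\sum_{m>k}\epsilon_m$. Then

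$$
f_1:=1-\sum_{k\text{ odd}}\epsilon_k\psi_k,\qquad f_2:=1-\sum_{k\text{ even}}\epsilon_k\psi_k
$$

are positive and $C^\infty$.

Let $n=k^2$. The cells of level $n$ not contained in $\bigcup_{m<k}U_m$ have total length at least $2/3$. On these cells, the method chooses activity $2$ if $k$ is odd and activity $1$ if $k$ is even. Thus $\int_0^1\hat x_2^{(k^2)}$ is alternately at least $2/3$ and at most $1/3$, and the sequence does not converge weak*.

*Example 3* Let the activity $y_{km}$ use resource $k$ and build resource $m$, where $k,m\in\{1,2\}$. Consider

$$
\begin{aligned}
\text{maximize}\quad&\int_0^1\Big[-8t\sum_{k,m}y_{km}+11\big(t-\tfrac35\big)z_1+\tfrac{32}{15}\big(t-\tfrac14\big)(z_2+z_3)+14\big(t-\tfrac45\big)z_3\Big]dt\\
\text{subject to}\quad&y_{11}+y_{12}+z_1-\int_0^t(y_{11}+y_{21})\le1,\\
&y_{21}+y_{22}+z_2+z_3-\int_0^t(y_{12}+y_{22})\le1.
\end{aligned}
$$

Discretize as before, taking the minima of the coefficients on each cell and stopping the integrals at its left endpoint. Put

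$$
\lambda_1(t):=11\big(t-\tfrac35\big)^+,\qquad\lambda_2(t):=\tfrac{32}{15}\big(t-\tfrac14\big)^++14\big(t-\tfrac45\big)^+.
$$

By induction from the right, the least feasible solution of the discrete dual, which is therefore optimal, is

$$
\bar w_k(I)=\max\{\lambda_k(t_I-h_n),\ S_1(I)-8t_I,\ S_2(I)-8t_I\},\qquad S_k(I)=h_n\sum_{I'>I}\bar w_k(I').
$$

Both $\lambda_k$ are nondecreasing, have integral $22/25$, and take the value $22/5$ at $t=1$.

Let $n\ge4$. On the cells in $[1/4,1]$, induction gives $S_k(I)\le22/25$ and $\bar w_k(I)=\lambda_k(t_I-h_n)$. On the cells in $[0,1/4]$ we have $\bar w_1(I)=\bar w_2(I)$. On the latter cells, $S_1(I)-S_2(I)$ is therefore the difference of the left Riemann sums of $\lambda_1$ and $\lambda_2$.

Let $\zeta(y):=\{y\}(1-\{y\})$, where $\{y\}$ is the fractional part of $y$. The left Riemann sum of $(t-\theta)^+$ is

$$
\tfrac12(1-\theta)^2-\tfrac12h_n(1-\theta)+\tfrac12h_n^2\,\zeta(2^n\theta).
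$$

Hence, on the cells in $[0,1/4]$,

$$
S_1(I)-S_2(I)=\tfrac12h_n^2\Big[11\zeta\big(\tfrac35\,2^n\big)-14\zeta\big(\tfrac45\,2^n\big)\Big]=\begin{cases}h_n^2/5,&n\text{ even},\\-4h_n^2/5,&n\text{ odd}.\end{cases}
$$

On $[0,1/16]$ we have $\bar w_k\ge22/25-1/2-o(1)>0$ for large $n$. By complementary slackness, every optimal discrete solution makes both constraints tight there and has $z_1=z_2=z_3=0$. On the same interval it has $y_{12}=0$ if $n$ is even, and $y_{11}=0$ if $n$ is odd. So $\int_0^{1/16}y_{11}$ is at least $1/16$ for large even $n$ and is zero for large odd $n$. Although the data are affine, no sequence of optimal discrete solutions converges weak*.
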